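\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\hat{P}_n}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{MMD-Bayes Is Universal:\\ Minimax Robustness and Its Price in Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MMD-Bayes is robust in the distance defined by its own kernel. In the distances that one usually
cares about, its known guarantees can be far from optimal: for a Gaussian mean in dimension $d$
with a fraction $\epsilon$ of outliers, they give a squared error $d/n+d\epsilon^2$ instead of
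$d/n+\epsilon^2$. We ask how much can be gained by choosing the kernel. We show that, in a broad
class of parametric and nonparametric models and at any fixed sample size, every statistical
procedure is matched to arbitrary precision by an MMD-Bayes posterior, at all parameter values and
all contamination levels at once. For the Gaussian mean with a standard normal prior, we construct
a bounded characteristic kernel with which the posterior, its mean-field approximation and the
minimum MMD estimator all reach the minimax rate. The temperature required is $\exp(n^{O(1)})$.
We then prove that a temperature of this kind cannot be avoided: whatever the kernel, minimax
optimality forces $\log\beta\gtrsim(n/d)^{1/4}$. At polynomial temperatures and small $\epsilon$,
no kernel improves on the term $d\epsilon^2$. Finally, every radial kernel has an asymptotic bias
of order at least $\epsilon\sqrt d$, for every $\epsilon$.
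\end{abstract}

\section{Introduction}

Generalized posteriors replace the negative log-likelihood by a loss that is less sensitive to
misspecification \citep{BHW16}. \citet{CA20} proposed to take the squared Maximum Mean Discrepancy
(MMD) to the empirical measure, the criterion minimized by the estimator of \citet{Briol19}. They
proved that the resulting posterior, MMD-Bayes, and its variational approximations are consistent
and robust in any model. The approach has since been carried over to dependent data \citep{CA22},
regression \citep{AG24} and time series \citep{AFP26}. These guarantees are expressed in MMD, and
much can be lost when they are translated into another distance. The test case is the mean of a
$d$-dimensional Gaussian under Huber contamination. The minimax squared error is
$d/n+\epsilon^2$ \citep{CGR18}. The Gaussian kernel only gives $d/n+d\epsilon^2$ \citep{CA22}, and
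\citet{Wu20} showed that this kernel does fail to be minimax. Posteriors with robustness
guarantees in Hellinger or total variation distance are built differently, from comparisons
between pairs of candidates \citep{BB20,Baraud24,KA26}. To our knowledge, it has not been decided
whether the gap comes from the kernels that have been tried or from the method itself.

This paper studies MMD-Bayes over all bounded kernels. Our first result is that the method imposes
no statistical limit at all. Under mild conditions on the model, the risk of any procedure is
matched by an MMD-Bayes posterior, so the best such posteriors approach the exact minimax risk
(Theorem~\ref{thm:univ}). For the Gaussian mean we make this quantitative while keeping the
standard normal prior. An explicit kernel removes the factor $d$ without knowledge of $\epsilon$,
as soon as the temperature $\beta$ exceeds $\exp(n^C)$ (Theorems~\ref{thm:upper}
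and~\ref{thm:vi}). Our second result identifies $\beta$ as the resource that pays for this gain. A
finite-sample lower bound, valid for every bounded measurable kernel, shows that $\log\beta$ must
grow like a power of $n/d$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:temp}). For radial
kernels, the asymptotic bias is at least of order $\epsilon\sqrt d$ at every contamination level
(Theorem~\ref{thm:radial}).

Some ingredients are classical. The literature on elicitation knows that an irregular
parametrization lets one parameter encode a whole distribution \citep{FK21}, and we use this idea
with the score of \citet{Brier50}. The difficulty is that an MMD loss cannot be chosen freely,
since it is a positive quadratic form in the difference between the model and the data. The last
step of our lower bound rests on the fact that the self-standardized sensitivity of a regular
$d$-dimensional estimator is at least $\sqrt d$ \citep{Hampel86}. That fact concerns a fixed loss
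and an infinitesimal contamination. Theorem~\ref{thm:upper} shows that its conclusion fails once
the kernel may depend on $n$, and Theorem~\ref{thm:lower} gives a range in which it holds uniformly
over kernels. The appendices contain the proofs.

\section{Framework and definitions}

We observe $X_1,\dots,X_n$ in a measurable space $\mathbb X$, with empirical measure $\Pn$, and we
are given a model $\{P_\theta:\theta\in\Theta\}$. We write $Pf=\int f\,dP$. A \emph{kernel} is a
measurable positive semidefinite function $k$ on $\mathbb X^2$ with $k(x,x)\le1$ for all $x$. It
defines the discrepancy
\[
\D_k^2(P,Q)=\iint k(x,y)\,(P-Q)(dx)\,(P-Q)(dy),
\]
and it is characteristic if $\D_k$ separates probability measures. Given a prior $\pi$ and a number
$\beta>0$, which we call the temperature as in \citet{CA20}, the MMD-Bayes posterior is
\[
\pi_n^\beta(dt)\propto\exp\bigl(-\beta\,\D_k^2(P_t,\Pn)\bigr)\,\pi(dt).
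\]
Only the product $\beta k$ matters. The bound $k\le 1$ therefore excludes no bounded kernel, and
serves to fix the scale of $\beta$.

A \emph{procedure} is a Markov kernel $\rho(\cdot\mid X_1,\dots,X_n)$ from $\mathbb X^n$ to
$\Theta$. This covers point estimators and posteriors of every kind. For a loss
$\ell:\Theta^2\to[0,1]$, its risk at $\theta$ under contamination level $\epsilon\in[0,1]$ is
\[
\mathcal R(\rho;\theta,\epsilon)=\sup_Q\ \E\int\ell(t,\theta)\,\rho(dt\mid X_1,\dots,X_n),
\]
where $Q$ ranges over all distributions and the $X_i$ are i.i.d.\ from
$(1-\epsilon)P_\theta+\epsilon Q$. The letters $c$ and $C$ denote positive absolute constants,
whose values may change from one occurrence to the next.

\section{Universality of MMD-Bayes}

In this section the model is arbitrary, subject to the following condition.

\medskip\noindent
\textbf{\textit{Richness condition:}}
\textit{$\Theta$ is a compact metric space, $\theta\mapsto P_\theta$ is continuous in total
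variation, every $P_\theta$ is atomless, and for every nonempty open set $U\subset\Theta$ the
measures $\{P_\theta:\theta\in U\}$ span a vector space of infinite dimension.}

\medskip
The last requirement concerns the linear span of the model, and not the number of parameters.
Distinct Gaussian distributions are linearly independent, so the condition holds for Gaussian
location and location-scale families whose parameter ranges over a closed ball of nondegenerate
values. It also holds for any infinite-dimensional convex set of Lebesgue densities that is compact
in $L^1$.

\begin{theorem}\label{thm:univ}
Assume the richness condition. Let $n\ge1$, $\eta>0$, and let $\rho$ be a procedure.
\begin{enumerate}
\item[(i)] Suppose that $\rho$ depends only on the numbers of observations in the cells of a finite
measurable partition. Then there are a kernel, a prior and a temperature such that, for every
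sample, the Wasserstein distance $W_1$ between $\pi_n^\beta$ and $\rho(\cdot\mid X_1,\dots,X_n)$ is
at most $\eta$.
\item[(ii)] For arbitrary $\rho$ and any continuous loss $\ell$, there are a kernel, a prior and a
temperature such that
\[
\mathcal R(\pi_n^\beta;\theta,\epsilon)\le\mathcal R(\rho;\theta,\epsilon)+\eta
\qquad\text{for all }\theta\in\Theta\text{ and all }\epsilon\in[0,1].
\]
\end{enumerate}
\end{theorem}

In particular, the infimum of the maximal risk over MMD-Bayes posteriors equals the minimax risk,
constant included. This applies to the total variation and Hellinger losses. Thus no lower bound
can separate MMD-Bayes from other methods unless it restricts the kernel, the prior or the
temperature.

The mechanism is the following. Consider a feature $sb+a/s$, where $s$ is small and $a$ has mean
zero under the distributions of the model. Up to a constant and a small error, it contributes
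$-2(P_tb)(\Pn a)$ to $\D_k^2(P_t,\Pn)$. The parameter is seen through $b$ and the data through $a$,
so the symmetry of the MMD has disappeared. We choose $b$ so that $P_tb$ is a bump around one
parameter value. We obtain $a$ from any desired nonnegative score by placing a compensating
negative value on one of $n+1$ disjoint sets. One of these sets contains no observation, whatever
the outliers are, and the posterior selects it.

\section{Theoretical analysis for the Gaussian mean}\label{sec:gauss}

From now on $P_\theta=\mathcal N(\theta,I_d)$ with $\Theta=\R^d$, the prior is
$\pi=\mathcal N(0,I_d)$, and $\ell(t,\theta)=\min(\|t-\theta\|^2,1)$. Only the kernel and the
temperature remain free. Let
\[
R_n(k,\beta,\epsilon)=\sup_{\|\theta\|\le1}\mathcal R(\pi_n^\beta;\theta,\epsilon).
\]
The minimax order is $\min(1,d/n+\epsilon^2)$ \citep{CGR18}. For
$k(x,y)=\exp(-\|x-y\|^2/d)$ and $\beta$ of order $nd$ up to a logarithmic factor, Theorem~1 and
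Appendices D and E of \citet{CA20} yield
\begin{equation}\label{eq:known}
R_n(k,\beta,\epsilon)\le C\,\bigl(d/n+d\epsilon^2\bigr).
\end{equation}
The next theorem closes the gap. Its main inequality is deterministic, and involves the
discrepancy
\[
\delta(\theta)=\sup_{H\text{ halfspace}}|\Pn(H)-P_\theta(H)|.
\]

\begin{theorem}\label{thm:upper}
Let $n\ge\max(d,2)$. There is a characteristic kernel $k$, depending only on $n$ and $d$, such that
for every $\beta\ge\exp(n^C)$, every sample and every $\theta$ with $\|\theta\|\le n$,
\begin{equation}\label{eq:det}
\int\ell(t,\theta)\,\pi_n^\beta(dt)\le C\Bigl(\delta(\theta)^2+\frac1n\Bigr).
\end{equation}
Consequently,
\[
R_n(k,\beta,\epsilon)\le C\Bigl(\frac dn+\epsilon^2\Bigr)\qquad\text{for all }\epsilon\in[0,1].
\]
The same bounds hold for any estimator that minimizes $t\mapsto\D_k^2(P_t,\Pn)$ to within
$\exp(-n^C)$.
\end{theorem}

Replacing $\epsilon n$ observations changes $\delta(\theta)$ by at most $\epsilon$. Hence the rate
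is the same when an adversary chooses the outliers after seeing the data.

Exponential temperatures are allowed by the theory of \citet{CA20}, whose simulations use
$\beta=e^{nd}$. Their bounds do not improve once the prior mass condition holds. We now show that,
when the kernel is free, such temperatures are strictly more powerful than polynomial ones.

\begin{theorem}\label{thm:lower}
Let $m\in\{1,\dots,d\}$, $\beta>0$, $\epsilon>0$ and $n\ge\epsilon^{-2}$, and suppose that
\begin{equation}\label{eq:cond}
400\,\epsilon\,m^5\log^2\bigl(46m(\beta+1)\bigr)\le1 .
\end{equation}
Then every kernel $k$ satisfies
\[
R_n(k,\beta,\epsilon)>\frac{m\epsilon^2}{16}.
\]
\end{theorem}

The kernel may depend on $n$, $d$, $\epsilon$ and $\beta$. It need not be continuous, translation
invariant or characteristic. With $m=d$, the theorem says that the Gaussian kernel is optimal up to
a constant among all kernels and all temperatures satisfying \eqref{eq:cond}, since the right-hand
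side of \eqref{eq:known} is then at most $2Cd\epsilon^2$. With $m$ a large constant, it gives a
converse to Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:temp}
For every $K\ge1$ there are $c_K,C_K>0$ with the following property. If $n\ge d\ge33K$ and
$R_n(k,\beta,\epsilon)\le K(d/n+\epsilon^2)$ at $\epsilon=\sqrt{d/n}$, then
\[
\log(\beta+1)\ge c_K\,(n/d)^{1/4}-C_K .
\]
\end{corollary}

Indeed, for $m=\lceil32K\rceil$ the risk is at most $m\epsilon^2/16$, so \eqref{eq:cond} must fail.
Fix a large $K$ and let $33K\le d\le\sqrt n$. Then the smallest temperature at which some kernel
comes within a factor $K$ of the minimax rate, at every contamination level, is
$\exp(n^{\Theta(1)})$.

Theorem~\ref{thm:lower} requires a small $\epsilon$. For radial kernels, such as the Gaussian,
Mat\'ern and inverse multiquadric kernels and their mixtures over bandwidths, the factor $d$
persists at all contamination levels.

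\begin{theorem}\label{thm:radial}
Let $d\ge3$ and $\epsilon\in(0,1)$. Let $k(x,y)$ be a kernel that is a continuous nonconstant
function of $\|x-y\|$. There is a point $x\in\R^d$ such that, for i.i.d.\ data from
$(1-\epsilon)\mathcal N(0,I_d)+\epsilon\delta_x$ and any sequence $\beta_n\to\infty$,
\[
\pi_n^{\beta_n}\bigl(\|t\|\le c\,\epsilon\sqrt d\,\bigr)\xrightarrow[n\to\infty]{}0
\quad\text{in probability.}
\]
\end{theorem}

\section{Variational inference}

The loss built for Theorem~\ref{thm:upper} has many local minima, so one may doubt that a unimodal
approximation keeps its accuracy. Given a family $\mathcal F$ of distributions on $\R^d$, let
$\tilde\pi_n^\beta$ minimize $\KL(\rho\|\pi_n^\beta)$ over $\rho\in\mathcal F$. Equivalently, it
minimizes
\begin{equation}\label{eq:vi}
\beta\int\D_k^2(P_t,\Pn)\,\rho(dt)+\KL(\rho\|\pi).
\end{equation}

\begin{theorem}\label{thm:vi}
Suppose that $\mathcal F$ contains $\mathcal N(\mu,\sigma^2I_d)$ for all $\mu\in\R^d$ and
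$\sigma>0$. With the kernel and the temperatures of Theorem~\ref{thm:upper}, the bounds of that
theorem hold for $\tilde\pi_n^\beta$.
\end{theorem}

The Gaussian mean-field approximation of MMD-Bayes is therefore minimax optimal under contamination
for this kernel.

\section{Conclusion}

At a fixed sample size, a suitable kernel and prior let MMD-Bayes do as well as any procedure. For
the Gaussian mean, the kernel alone suffices to reach the minimax rate, and it can do so only at a
temperature that is exponential in a power of $n/d$. The positive results describe what the method
can express, and they do not give a practical algorithm: the kernel of Theorem~\ref{thm:upper} is
discontinuous and uses $n^{O(d)}$ features, and Theorem~\ref{thm:vi} concerns the global minimizer
of \eqref{eq:vi}. Two questions remain open. One is the exact power of $n$ in the critical value of
$\log\beta$. The other is whether a non-radial kernel can improve on \eqref{eq:known} at a
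polynomial temperature when $\epsilon$ is too large for \eqref{eq:cond} to hold with $m=d$.

\begin{thebibliography}{99}
\bibitem[Alquier et~al.(2026)]{AFP26}
P.~Alquier, J.-D.~Fermanian and B.~Poignard.
Estimation of time series by Maximum Mean Discrepancy. arXiv:2601.11233, 2026.
\bibitem[Alquier and Gerber(2024)]{AG24}
P.~Alquier and M.~Gerber.
Universal robust regression via maximum mean discrepancy. \emph{Biometrika}, 111, 2024.
\bibitem[Baraud(2024)]{Baraud24}
Y.~Baraud. From robust tests to Bayes-like posterior distributions.
\emph{Probability Theory and Related Fields}, 188, 2024. arXiv:2107.12011.
\bibitem[Baraud and Birg\'e(2020)]{BB20}
Y.~Baraud and L.~Birg\'e. Robust Bayes-like estimation: Rho-Bayes estimation.
\emph{Annals of Statistics}, 48, 2020.
\bibitem[Bissiri et~al.(2016)]{BHW16}
P.~G.~Bissiri, C.~C.~Holmes and S.~G.~Walker.
A general framework for updating belief distributions.
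\emph{Journal of the Royal Statistical Society B}, 78, 2016.
\bibitem[Brier(1950)]{Brier50}
G.~W.~Brier. Verification of forecasts expressed in terms of probability.
\emph{Monthly Weather Review}, 78, 1950.
\bibitem[Briol et~al.(2019)]{Briol19}
F.-X.~Briol, A.~Barp, A.~B.~Duncan and M.~Girolami.
Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.
\bibitem[Chen et~al.(2018)]{CGR18}
M.~Chen, C.~Gao and Z.~Ren.
Robust covariance and scatter matrix estimation under Huber's contamination model.
\emph{Annals of Statistics}, 46, 2018.
\bibitem[Ch\'erief-Abdellatif and Alquier(2020)]{CA20}
B.-E.~Ch\'erief-Abdellatif and P.~Alquier.
MMD-Bayes: Robust Bayesian estimation via maximum mean discrepancy.
\emph{2nd Symposium on Advances in Approximate Bayesian Inference}, 2020. arXiv:1909.13339.
\bibitem[Ch\'erief-Abdellatif and Alquier(2022)]{CA22}
B.-E.~Ch\'erief-Abdellatif and P.~Alquier.
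Finite sample properties of parametric MMD estimation: robustness to misspecification and
dependence. \emph{Bernoulli}, 28, 2022. arXiv:1912.05737.
\bibitem[Devroye and Lugosi(2001)]{DL01}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[Frongillo and Kash(2021)]{FK21}
R.~Frongillo and I.~A.~Kash. Elicitation complexity of statistical properties.
\emph{Biometrika}, 108, 2021.
\bibitem[Hampel et~al.(1986)]{Hampel86}
F.~R.~Hampel, E.~M.~Ronchetti, P.~J.~Rousseeuw and W.~A.~Stahel.
\emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, 1986.
\bibitem[Khribch and Alquier(2026)]{KA26}
E.~M.~Khribch and P.~Alquier.
Robust Bayesian inference via variational approximations of generalized rho-posteriors.
arXiv:2601.07325, 2026.
\bibitem[Wu et~al.(2020)]{Wu20}
K.~Wu, G.~W.~Ding, R.~Huang and Y.~Yu.
On minimax optimality of GANs for robust mean estimation. \emph{AISTATS}, 2020.
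\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:univ}.}

We begin with two lemmas, which are used again for Theorem~\ref{thm:upper}. The first one separates
the role of the model from that of the data. We use the notation $\D_K$ also for bounded positive
semidefinite functions $K$ that have not yet been normalized.

\begin{lemma}\label{lem:sim}
Let $a_1,\dots,a_L$ and $b_1,\dots,b_L$ be measurable functions with $|a_l|\le A$ and $|b_l|\le B$.
For $s>0$, put $\phi_l=sb_l+a_l/s$ and $K_s(x,y)=\sum_l\phi_l(x)\phi_l(y)$. For every probability
measure $Q$ there is a number $\kappa(Q)$ such that, for every probability measure $P$ with
$\max_l|Pa_l|\le\zeta$,
\[
\Bigl|\D_{K_s}^2(P,Q)-\kappa(Q)+2\sum_l(Pb_l)(Qa_l)\Bigr|
\le L\Bigl(4s^2B^2+4B\zeta+\frac{3A\zeta}{s^2}\Bigr).
\]
\end{lemma}

\begin{proof}
We have $\D_{K_s}^2(P,Q)=\sum_l(P\phi_l-Q\phi_l)^2$. Drop the index and put $u=Pb-Qb$, so that
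$|u|\le2B$. Then
\[
(P\phi-Q\phi)^2=\Bigl[2(Qb)(Qa)+\frac{(Qa)^2}{s^2}\Bigr]-2(Pb)(Qa)
+s^2u^2+2u\,Pa+\frac{(Pa)(Pa-2Qa)}{s^2}.
\]
The bracket does not depend on $P$. The last three terms are bounded in absolute value by
$4s^2B^2$, $4B\zeta$ and $3A\zeta/s^2$.
\end{proof}

The second lemma will let us center a score under the model without changing its empirical mean.

\begin{lemma}\label{lem:hole}
Let $E_0,\dots,E_n$ be a partition of $\mathbb X$, let $g\ge0$, and put
$a_j=g\,(1-(n+1)\mathbf 1_{E_j})$. For every sample of size $n$, $\max_j\Pn a_j=\Pn g$.
\end{lemma}

\begin{proof}
We have $a_j\le g$, with equality outside $E_j$. At least one of the $n+1$ sets contains no
observation.
\end{proof}

\subsection*{Proof of (i):}

Let $S_1,\dots,S_N$ be the partition. Let $\mathcal P$ be the finite set of possible frequency
vectors, let $\hat p=(\Pn(S_i))_{i\le N}\in\mathcal P$, and write $\rho_p$ for the output of $\rho$
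when $\hat p=p$. Fix $\gamma>0$ and a finite $\gamma$-net $U$ of $\Theta$. Rounding $\rho_p$ to $U$
gives a probability vector $F_p$ on $U$ with $W_1(F_p,\rho_p)\le\gamma$.

For each index $l=(p,j,u)\in\mathcal P\times\{0,\dots,n\}\times U$ in turn, choose $t_l$ within
$\gamma$ of $u$ such that $P_{t_l}$ is not in the span of the measures already chosen. The richness
condition allows this. The $P_{t_l}$ are linearly independent, so the linear map
$f\mapsto(P_{t_l}f)_l$ on bounded measurable functions is onto. Hence there are bounded functions
$b_l$ with $P_{t_{l'}}b_l=\mathbf 1\{l=l'\}$. Take the prior supported on these points with
$\pi(\{t_{p,j,u}\})\propto F_p(u)$. All pairs $(p,j)$ receive the same total mass.

By Lyapunov's convexity theorem, given finitely many atomless finite measures, any measurable set
can be split into $n+1$ pieces that have equal mass under each of them. Apply this to each $S_i$ and
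the measures $P_{t_l}$, and let $E_j$ be the union of the $j$-th pieces. Define
\[
g_p(x)=2+2p_i-\|p\|^2\quad\text{for }x\in S_i,
\qquad
a_{p,j,u}=a_{p,j}=g_p\,\bigl(1-(n+1)\mathbf 1_{E_j}\bigr).
\]
Since $g_p$ is constant on each $S_i$, we have $P_{t_{l'}}a_l=0$ for all $l$ and $l'$. Moreover,
$g_p\ge0$ and
\[
\Pn g_p=2+\|\hat p\|^2-\|\hat p-p\|^2 .
\]

Apply Lemma~\ref{lem:sim} with $\zeta=0$. For fixed $\beta'$, as $s\to0$, the posterior defined by
$K_s$ and $\beta'$ converges, uniformly over samples, to the distribution that gives $t_{p,j,u}$ a
mass proportional to
\[
F_p(u)\exp\bigl(2\beta'\,\Pn a_{p,j}\bigr).
\]
Under this distribution, the conditional law of $u$ given $(p,j)$ is $F_p$. By
Lemma~\ref{lem:hole}, $\Pn a_{\hat p,j}=2+\|\hat p\|^2$ for some $j$, while
$\Pn a_{p,j}\le2+\|\hat p\|^2-n^{-2}$ for all $p\ne\hat p$ and all $j$. The event $p\ne\hat p$
therefore has mass at most $(n+1)|\mathcal P|e^{-2\beta'/n^2}$. Choosing $\beta'$ large and then $s$
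small, we obtain a posterior within $3\gamma$ of $\rho_{\hat p}$ in $W_1$, for every sample. It
remains to take $\gamma=\eta/3$, $k=K_s/Z$ and $\beta=Z\beta'$, where $Z=\sup_xK_s(x,x)$.

\subsection*{Proof of (ii):}

Fix $\gamma>0$. The model is compact in total variation, so it has a finite $\gamma$-net for that
distance. Let $\nu$ be the average of the elements of the net. They have bounded densities with
respect to $\nu$. Hence there is a finite partition into cells of positive $\nu$-measure on which
each of these densities has essential oscillation at most $\gamma$.

Consider the operation that replaces a point by a draw from $\nu$ conditioned on the cell of that
point, and write $\bar P$ for the image of $P$. This operation moves each element of the net by at
most $\gamma$ in total variation, and it does not increase total variation distances. Thus
$\bar P_\theta$ is within $3\gamma$ of $P_\theta$ for every $\theta$.

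Let $\rho'$ be the procedure that permutes the sample at random, applies this operation
independently to each observation, and then applies $\rho$. It depends only on the cell counts. When
the data are i.i.d.\ from $(1-\epsilon)P_\theta+\epsilon Q$, the input given to $\rho$ has a law
within $3n\gamma$ of $((1-\epsilon)P_\theta+\epsilon\bar Q)^{\otimes n}$. Therefore
\[
\mathcal R(\rho';\theta,\epsilon)\le\mathcal R(\rho;\theta,\epsilon)+3n\gamma
\]
for all $\theta$ and $\epsilon$. Take $\gamma=\eta/(6n)$. Since $\ell$ is uniformly continuous, two
distributions that are close enough in $W_1$ give integrals of $\ell(\cdot,\theta)$ within $\eta/2$
of each other, for all $\theta$. Applying (i) to $\rho'$ finishes the proof. \qed

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:vi}.}

Encoding the whole sample in the parameter, as above, would need too many bumps. We first construct
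$n^{O(d)}$ scores whose maximizer locates the mean. That many bumps fit at mutual distances
$n^{-O(1)}$, which keeps the temperature singly exponential.

\subsection*{A small family of scores:}

Let $V$ be a $(1/10)$-net of the unit sphere with $|V|\le21^d$. For every $y\in\R^d$ we have
$\max_{v\in V}v\cdot y\ge0.995\|y\|$. Put $r_i=n(0.95)^i$, and let $T$ be the first integer with
$r_T\le1/n$, so that $T\le C\log n$. For a word $w=(v_1,\dots,v_T)\in V^T$, define
\[
z_0=0,\qquad z_i=z_{i-1}+\frac{r_{i-1}}5\,v_i,\qquad z(w)=z_T,
\]
\[
g_w(x)=1+\sum_{i=1}^Tn^{-(i-1)}\,\mathbf 1\bigl\{v_i\cdot(x-z_{i-1})>r_{i-1}/2\bigr\}.
\]
Then $\|z(w)\|\le4n$ and $1\le g_w\le3$. Put $\xi=n^{-T}$ and $M=\max_w\Pn g_w$. We call a word
\emph{good} if $\Pn g_w\ge M-\xi$.

\begin{lemma}\label{lem:tree}
Let $\|\theta\|\le n$ and $\delta'=2\delta(\theta)+3/n$. If $\delta'\le0.09$, then every good word
satisfies $\|z(w)-\theta\|\le56\,\delta'$.
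\end{lemma}

\begin{proof}
Fix $i$, and write $r=r_{i-1}$, $y=\theta-z_{i-1}$ and $H_v=\{x:v\cdot(x-z_{i-1})>r/2\}$. Compare
$w$ with the word in which $v_i$ is replaced by $v$. The first $i-1$ terms of the two scores agree.
In each score, the terms after the $i$-th have a sum in $[0,2n^{-i}]$. As $\xi\le n^{-i}$, we get
$\Pn(H_{v_i})\ge\Pn(H_v)-3/n$ for all $v\in V$. With $\Phi$ the standard normal distribution
function, this gives
\begin{equation}\label{eq:level}
\Phi(v_i\cdot y-r/2)\ge\Phi(0.995\|y\|-r/2)-\delta'.
\end{equation}

Suppose that $\|y\|\le r$ and $r\ge\delta'/0.09$. We claim that $\|\theta-z_i\|\le0.95\,r=r_i$. If
$\|y\|\le3r/4$, this follows from the triangle inequality. Otherwise, the right-hand side of
\eqref{eq:level} is at least $\Phi(0.24r)-\delta'$. By concavity of $\Phi$ on $[0,\infty)$,
\[
\Phi(0.24r)\ge\tfrac12+0.09\min(r,1)\ge\tfrac12+\delta'.
\]
Hence $v_i\cdot y\ge r/2$, and $\|y-rv_i/5\|^2\le r^2(1-1/5+1/25)\le(0.95r)^2$. This proves the
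claim.

Let $i_*$ be the first index with $r_{i_*}<\delta'/0.09$. We have $i_*\le T$, because
$\delta'\ge3/n$. By induction, $\|\theta-z_{i_*}\|\le r_{i_*}$. The remaining steps have total
length at most $4r_{i_*}$, so $\|z(w)-\theta\|\le5r_{i_*}\le56\,\delta'$.
\end{proof}

\subsection*{Construction of the kernel:}

We use the indices $l=(w,j)\in V^T\times\{0,\dots,n\}$. Their number $L$ satisfies
$L^{1/d}\le n^C$. Put $\tau=L^{-1/d}/n$. Choose points $t_l$ one after the other, with
$\|t_{w,j}-z(w)\|\le1/n$ and with mutual distances at least $\tau$. This is possible because, by
comparison of volumes, fewer than $L$ balls of radius $\tau$ cannot cover a ball of radius $1/n$.

Let $\Omega=4\sqrt d/\tau$, and let $q$ be the smallest integer with $3nL4^{-q}\le\xi/20$. Both are
at most $n^C$. Define the bump
\[
\chi(t)=\prod_{i=1}^d\Bigl(\frac{\sin\Omega t_i}{\Omega t_i}\Bigr)^{2q},
\]
where $t_1,\dots,t_d$ denote here the coordinates of $t$. Then $\chi(0)=1$ and $0\le\chi\le1$. If
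$\|t\|\ge\tau/2$, some coordinate has absolute value at least $2/\Omega$, and so
$\chi(t)\le4^{-q}$. We can write $\chi(t)=\E\cos(\omega\cdot t)$, where the coordinates of $\omega$
are independent sums of $2q$ independent uniform variables on $[-\Omega,\Omega]$. The functions
\[
b_l(x)=\E\bigl[e^{\|\omega\|^2/2}\cos\bigl(\omega\cdot(x-t_l)\bigr)\bigr]
\]
therefore satisfy $P_tb_l=\chi(t-t_l)$ and $|b_l|\le B:=\exp(2dq^2\Omega^2)\le\exp(n^C)$.

For $\gamma>0$, define the stripes $E_j=\{x:\lfloor x_1/\gamma\rfloor\equiv j\bmod(n+1)\}$ and put
\[
a_{w,j}=g_w\,\bigl(1-(n+1)\mathbf 1_{E_j}\bigr),
\]
so that $|a_l|\le3n$. As a function of $x_1$, the factor $1-(n+1)\mathbf 1_{E_j}$ has a primitive
bounded by $(n+1)\gamma$. When the other coordinates are fixed, the indicator of a halfspace times a
normal density of unit variance in $x_1$ is a function of total variation at most $1$. Integrating
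by parts in $x_1$, we obtain
\[
|P_ta_l|\le3(n+1)\gamma\qquad\text{for all }t\in\R^d\text{ and all }l.
\]

In Lemma~\ref{lem:sim}, choose $s$ such that $4Ls^2B^2=\xi/20$. Then choose $\gamma$ so small that
the two other error terms have a sum at most $\xi/20$. For all $t$ and all samples,
\begin{equation}\label{eq:F}
\bigl|\D_{K_s}^2(P_t,\Pn)-\kappa(\Pn)+2F(t)\bigr|\le\frac{\xi}{10},
\qquad\text{where } F(t)=\sum_l\chi(t-t_l)\,\Pn a_l .
\end{equation}
Our kernel is
\[
k(x,y)=\frac1Z\Bigl(K_s(x,y)+\frac{\xi}{10}\,e^{-\|x-y\|^2}\Bigr),
\qquad Z=L\Bigl(sB+\frac{3n}{s}\Bigr)^2+1\le\exp(n^C).
\]
It is bounded by $1$, and its Gaussian component makes it characteristic.

\subsection*{Location of the near-minimizers:}

Let $G$ be the union of the open balls of radius $\tau/2$ around the points $t_{w,j}$ with $w$ good.
At any $t$, the terms of $F(t)$ with $\|t-t_l\|\ge\tau/2$ contribute at most $\xi/20$ in absolute
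value, and there is at most one other term. By Lemma~\ref{lem:hole}, there is an index $l$ with
$\Pn a_l=M$, and then $F(t_l)\ge M-\xi/20$.

Now let $t\notin G$. If $t$ is at distance less than $\tau/2$ from some $t_{w,j}$, then $w$ is not
good, and the corresponding term is at most $\Pn g_w<M-\xi$. Otherwise there is no such term, and
$0\le M-\xi$. In both cases, $F(t)\le M-\xi+\xi/20$.

The Gaussian component contributes between $0$ and $\xi/5$ to $Z\D_k^2$. Define the excess loss
\[
\mathcal E(t)=\D_k^2(P_t,\Pn)-\inf_{t'}\D_k^2(P_{t'},\Pn).
\]
By \eqref{eq:F}, for $t\notin G$ we have $Z\mathcal E(t)\ge2(\xi-\xi/10)-\xi/5-\xi/5\ge\xi$. Thus
\begin{equation}\label{eq:gap}
\mathcal E(t)\ge\Gamma:=\xi/Z\ge\exp(-n^C)\qquad\text{for all }t\notin G .
\end{equation}

Every $t\in G$ is within $2/n$ of $z(w)$ for a good word $w$. Hence $\|t\|\le4n+1$. By
Lemma~\ref{lem:tree} when $\delta'\le0.09$, and because $\ell\le1$ otherwise,
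\begin{equation}\label{eq:onG}
\ell(t,\theta)\le(57\delta')^2\qquad\text{for all }t\in G.
\end{equation}
Together, \eqref{eq:gap} and \eqref{eq:onG} prove \eqref{eq:det} for approximate minimizers.

\subsection*{The posterior and its approximations:}

The exact posterior minimizes \eqref{eq:vi} over all distributions, so it suffices to treat
$\tilde\pi_n^\beta$. Let $\beta\ge1$, and choose $t_*$ with $\mathcal E(t_*)<\min(\Gamma,1/\beta)$.
Then $t_*\in G$. We have $\D_k\le2$ and $\D_k(P_t,P_{t'})\le\|P_t-P_{t'}\|_1\le\|t-t'\|$, so
$\mathcal E$ is $4$-Lipschitz. Comparing $\tilde\pi_n^\beta$ with
$\rho_*=\mathcal N(t_*,\beta^{-2}I_d)$ gives
\begin{align*}
\beta\,\Gamma\,\tilde\pi_n^\beta(G^c)
&\le\beta\int\mathcal E\,d\rho_*+\KL(\rho_*\|\pi)\\
&\le1+4\sqrt d+\frac{\|t_*\|^2}{2}+d\log\beta\le20n^2+n\log\beta .
\end{align*}
For $\beta\ge\exp(n^C)$ with $C$ large enough, it follows that $\tilde\pi_n^\beta(G^c)\le1/n$. With
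\eqref{eq:onG}, this proves \eqref{eq:det}.

Finally, halfspaces have Vapnik--Chervonenkis dimension $d+1$. For i.i.d.\ data from any $P$, the
variable $\sup_H|\Pn(H)-P(H)|$ thus has mean at most $C\sqrt{d/n}$ and variance at most $C/n$
\citep[Chapters 2--4]{DL01}. For $P=(1-\epsilon)P_\theta+\epsilon Q$, this gives
$\E\,\delta(\theta)^2\le C(d/n+\epsilon^2)$, and the risk bounds follow. \qed

\section{Proof of Theorem \ref{thm:lower}.}

The curvature of the loss may differ enormously from one direction to another, so we cannot expand
the posterior around a given point. We work instead with determinants of gradients, at points where
they are nearly maximal. Near such points they vary slowly relative to their own size.

Put
\[
\lambda=m\log\bigl(46m(\beta+1)\bigr),\qquad r=\frac{\epsilon\sqrt m}{4}.
\]
Then $\lambda\ge2m$, and \eqref{eq:cond} reads $\epsilon\lambda^2m^3\le1/400$. Once $\theta$ and $Q$
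are chosen, we write $\vartheta=\min(\|t-\theta\|,1)$ and
$\langle f\rangle=\E\int f(t)\,\pi_n^\beta(dt)$. Assume for contradiction that
$R_n(k,\beta,\epsilon)\le r^2$, that is,
\begin{equation}\label{eq:hyp}
\langle\vartheta^2\rangle\le r^2\qquad\text{for all }\|\theta\|\le1\text{ and all }Q .
\end{equation}

\subsection*{Properties of the loss:}

Up to a term that does not depend on $t$, $\D_k^2(P_t,\Pn)$ equals $\Pn h(\cdot,t)$, where
\[
h(x,t)=\iint k\,dP_t\,dP_t-2\int k(x,y)\,P_t(dy).
\]
All derivatives below are taken with respect to $t$. The function $t'\mapsto P_th(\cdot,t')$ is
minimal at $t'=t$, so
\begin{equation}\label{eq:center}
P_t\nabla h(\cdot,t)=0\qquad\text{for all }t\in\R^d .
\end{equation}
For $t\in\mathbb C^d$, the density of $P_t$ has modulus $e^{\|\im t\|^2/2}$ times the density of
$P_{\re t}$. Since $|k|\le1$, the function $h(x,\cdot)$ is entire and
$|h(x,t)|\le3e^{\|\im t\|^2}$. Cauchy's estimate on a circle of radius $1$ gives
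\begin{equation}\label{eq:growth}
|\partial_ih(x,t)|\le23\,e^{2\|\im t\|^2}.
\end{equation}
The posterior density is proportional to $\exp(-\beta\Pn h(\cdot,t)-\|t\|^2/2)$. For a smooth
vector field $u$ that is bounded together with its first derivatives, integration by parts yields
\begin{equation}\label{eq:stein}
\bigl\langle\dv u-t\cdot u\bigr\rangle=\beta\,\bigl\langle u(t)\cdot\Pn\nabla h(\cdot,t)\bigr\rangle.
\end{equation}

\subsection*{Weighted minors:}

For $0\le j\le m$, a \emph{$j$-minor} is a function of the form
\[
\Delta(t)=\pm\,e^{-\lambda\sum_{i=1}^dt_i^2}\,\det\bigl(\partial_ih(x_l,t)\bigr)_{i\in I,\ l\le j},
\]
where $I\subset\{1,\dots,m\}$ has $j$ elements and $x_1,\dots,x_j\in\R^d$. The empty determinant
equals $1$. Let $A_j$ be the supremum of $|\Delta(t)|$ over all $j$-minors and all $t\in\R^d$, so
that $A_0=1$. Put $\bar A_j=\max(A_j,(\beta+1)^{-m})$.

\begin{lemma}\label{lem:minor}
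For every $j$-minor $\Delta$, every $t\in\R^d$ and every unit vector $y$, the derivatives in the
direction $y$ satisfy
\[
|\partial_y\Delta(t)|\le9\lambda\bar A_j,\qquad|\partial_y^2\Delta(t)|\le49\lambda^2\bar A_j .
\]
Moreover, $\|t\|\,|\Delta(t)|\le\bar A_j$ for all $t$, and $|\Delta(t)|\le\bar A_j/2$ when
$\|t\|\ge1$.
\end{lemma}

\begin{proof}
We have $(23m)^m\le e^\lambda(\beta+1)^{-m}/2$. By \eqref{eq:growth}, for $t\in\mathbb C^d$,
\[
|\Delta(t)|\le(23m)^m\,e^{-\lambda\|\re t\|^2+(\lambda+2m)\|\im t\|^2}
\le\frac{\bar A_j}{2}\,e^{\lambda(1-\|\re t\|^2)+2\lambda\|\im t\|^2}.
\]
The last two claims follow, since $s\,e^{\lambda(1-s^2)}\le1$ for $s\ge1$.

Let $f(z)=\Delta(t+zy)$ with $t$ real. Then $|f|\le\bar A_j$ on the real line and
$|f|\le e^{3\lambda}\bar A_j$ on the strip $|\im z|\le1$. By Hadamard's three lines theorem,
$|f(z)|\le\bar A_je^{3\lambda|\im z|}$ on this strip. Cauchy's estimates on the circle of radius
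$1/(3\lambda)$ give $|f'(0)|\le3e\lambda\bar A_j$ and $|f''(0)|\le18e\lambda^2\bar A_j$.
\end{proof}

Take a $j$-minor with $j\ge1$, and replace one of its columns by the corresponding coordinates of a
vector $y\in\R^d$. The result has the form $v(t)\cdot y$, and we call $v$ a \emph{cofactor field of
order $j$}. It has at most $m$ nonzero components, each of which is a $(j-1)$-minor. By
Lemma~\ref{lem:minor},
\begin{equation}\label{eq:div}
|\dv v-t\cdot v|\le10\lambda m\,\bar A_{j-1}.
\end{equation}
Also, for each $x$, the function $t\mapsto v(t)\cdot\nabla h(x,t)$ is a $j$-minor.

\subsection*{Accuracy on clean data forces large minors:}

We prove by induction on $j=1,\dots,m$ that
\begin{equation}\label{eq:ratio}
A_j\ge(\beta+1)^{-j}\qquad\text{and}\qquad A_{j-1}\le4\beta\lambda m\epsilon^2A_j .
\end{equation}
Suppose that $A_{j-1}\ge(\beta+1)^{-(j-1)}$, which is true for $j=1$. Then $\bar A_{j-1}=A_{j-1}$.
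Choose a $(j-1)$-minor $\Delta$, with row set $I$, and a point $\theta$ with
$\Delta(\theta)>A_{j-1}/2$. Lemma~\ref{lem:minor} shows that $\|\theta\|<1$. Choose
$i\in\{1,\dots,m\}\setminus I$. There is a cofactor field $v$ of order $j$, with row set
$I\cup\{i\}$, whose $i$-th component is $\Delta$.

Take $Q=P_\theta$, so that the data are i.i.d.\ from $P_\theta$, and apply \eqref{eq:stein} to
$u(t)=\sin(t_i-\theta_i)\,v(t)$. We have $|\sin(t_i-\theta_i)|\le\vartheta$ and
$1-\cos(t_i-\theta_i)\le2\vartheta$. We also have
$|\Delta(t)-\Delta(\theta)|\le9\lambda A_{j-1}\vartheta$, by Lemma~\ref{lem:minor} if
$\|t-\theta\|\le1$ and because $|\Delta|\le A_{j-1}$ otherwise. With \eqref{eq:div}, this gives
\[
\dv u-t\cdot u=\cos(t_i-\theta_i)\,\Delta(t)+\sin(t_i-\theta_i)\,(\dv v-t\cdot v)
\ge A_{j-1}\Bigl(\frac12-20\lambda m\vartheta\Bigr).
\]
Since $\langle\vartheta\rangle\le r$ and $\lambda mr\le1/80$, the left-hand side of
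\eqref{eq:stein} is at least $A_{j-1}/4$.

For the right-hand side, put $g(x,t)=v(t)\cdot\nabla h(x,t)$. The function $g(\cdot,\theta)$ is
bounded by $\bar A_j$, and it is centered under $P_\theta$ by \eqref{eq:center}. Hence
$\E(\Pn g(\cdot,\theta))^2\le\bar A_j^2/n$. As above,
$|g(x,t)-g(x,\theta)|\le9\lambda\bar A_j\vartheta$. By the Cauchy--Schwarz inequality,
\eqref{eq:hyp} and $n\ge\epsilon^{-2}$,
\[
\frac{A_{j-1}}4\le\beta\bar A_j\Bigl(\frac r{\sqrt n}+9\lambda r^2\Bigr)
\le\beta\bar A_j\,\lambda m\epsilon^2 .
\]
As $4\lambda m\epsilon^2\le1$, we deduce that
$\bar A_j\ge A_{j-1}/\beta>(\beta+1)^{-j}\ge(\beta+1)^{-m}$. Thus $\bar A_j=A_j$, and
\eqref{eq:ratio} follows.

\subsection*{Large minors allow a harmful outlier:}

Choose an $m$-minor $\Delta$, built on points $x_1,\dots,x_m$, and a point $\theta$ with
$\Delta(\theta)>A_m/2$. Again $\|\theta\|<1$. The bounded functions $\partial_ih(\cdot,\theta)$,
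$i\le m$, are linearly independent, because $\Delta(\theta)\ne0$. Their span contains a function
$g_0$ with
\[
\sup_x|g_0(x)|=1\qquad\text{and}\qquad\|g_0\|_{L^2(P_\theta)}\le m^{-1/2}.
\]
This is clear if some nonzero element of the span vanishes $P_\theta$-almost everywhere. Otherwise,
take a basis $f_1,\dots,f_m$ of the span that is orthonormal in $L^2(P_\theta)$. The function
$\sum_if_i^2$ has mean $m$, so it takes a value $S\ge m$ at some point $x_0$. The function
$\sum_if_i(x_0)f_i$ equals $S$ at $x_0$ and has $L^2$ norm $\sqrt S$, and we rescale it. After
changing the sign of $g_0$ if necessary, we can choose $x_*$ with $g_0(x_*)\ge1/2$. We take
$Q=\delta_{x_*}$.

Let $v^{(l)}$ be the cofactor field obtained by replacing the $l$-th column of $\Delta$, and put
\[
u(t)=\frac1{\Delta(\theta)}\sum_{l=1}^mg_0(x_l)\,v^{(l)}(t),
\qquad g(x,t)=u(t)\cdot\nabla h(x,t).
\]
Cramer's rule gives $g(\cdot,\theta)=g_0$. By \eqref{eq:stein}, \eqref{eq:div} and
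\eqref{eq:ratio},
\begin{equation}\label{eq:small}
\bigl\langle\Pn g(\cdot,t)\bigr\rangle\le\frac{20\lambda m^2A_{m-1}}{\beta A_m}
\le80\,\lambda^2m^3\epsilon^2 .
\end{equation}

We now bound the same quantity from below. For each $x$, the function $g(x,\cdot)$ is a combination
of $m$ minors of order $m$, with coefficients at most $2/A_m$ in absolute value. By
Lemma~\ref{lem:minor}, we have $|g|\le2m$ and $\|\nabla g\|\le18\lambda m$, and the second
directional derivatives of $g$ are at most $98\lambda^2m$ in absolute value. It follows that
\[
\Pn g(\cdot,t)\ge\Pn g_0-\|\Pn\nabla g(\cdot,\theta)\|\,\vartheta-49\lambda^2m\,\vartheta^2 ,
\]
by Taylor's formula if $\|t-\theta\|\le1$ and by the bound $|g|\le2m$ otherwise.

Since $P_\theta g_0=0$, we have $\E\,\Pn g_0=\epsilon g_0(x_*)\ge\epsilon/2$. By \eqref{eq:center},
$P_tg(\cdot,t)=0$ for all $t$. Differentiating this identity at $\theta$ gives
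\[
\|P_\theta\nabla g(\cdot,\theta)\|=\Bigl\|\int g_0(x)\,(x-\theta)\,P_\theta(dx)\Bigr\|
\le\|g_0\|_{L^2(P_\theta)}\le m^{-1/2}.
\]
Furthermore,
\[
\bigl(\E\|(\Pn-P_\theta)\nabla g(\cdot,\theta)\|^2\bigr)^{1/2}
\le18\lambda m\,(2\epsilon+n^{-1/2})\le54\lambda m\epsilon .
\]
Using the Cauchy--Schwarz inequality and \eqref{eq:hyp}, we obtain
\[
\bigl\langle\Pn g(\cdot,t)\bigr\rangle
\ge\frac\epsilon2-\bigl(m^{-1/2}+54\lambda m\epsilon\bigr)r-49\lambda^2mr^2
\ge\frac\epsilon4-10\lambda^2m^2\epsilon^2 .
\]
With \eqref{eq:small}, this gives $\epsilon\lambda^2m^3\ge1/360$, which contradicts
\eqref{eq:cond}. \qed

\section{Proof of Theorem \ref{thm:radial}.}

By Bochner's theorem, $k(x,y)=\int\cos(\omega\cdot(x-y))\,\Lambda(d\omega)$ for a finite
rotation-invariant measure $\Lambda$, which is not concentrated at $0$. Put
$P^x=(1-\epsilon)\mathcal N(0,I_d)+\epsilon\delta_x$. Up to a term that does not depend on $t$,
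$\frac12\D_k^2(P_t,P^x)$ equals
\[
J_x(t)=(1-\epsilon)D_1(t)+\epsilon D_{1/2}(x-t),
\qquad
D_\alpha(y)=\int\bigl(1-\cos(\omega\cdot y)\bigr)e^{-\alpha\|\omega\|^2}\Lambda(d\omega).
\]
Let $H=\int\|\omega\|^2e^{-\|\omega\|^2}\Lambda(d\omega)$, which is finite and positive. We claim
that, for an absolute constant $c_1\in(0,1)$,
\begin{equation}\label{eq:two}
D_1(y)\le\frac{H\|y\|^2}{2d}\ \text{ for all }y,
\qquad
D_{1/2}(y)\ge c_1H\ \text{ for }\|y\|\ge\sqrt d .
\end{equation}

The first inequality follows from $1-\cos z\le z^2/2$ and rotation invariance. For the second, let
$W$ be a coordinate of a uniform point on the sphere of radius $\sqrt d$. It has mean $0$ and
variance $1$, and for $d\ge3$ its density is bounded by $1$. For $z>0$, the set of $w\in[-2,2]$ such
that $zw$ lies within $\min(1,z)/24$ of $2\pi\mathbb Z$ has Lebesgue measure at most $1/4$. With
probability at least $1/2$, the variable $W$ lies in $[-2,2]$ and outside this set. Hence
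$\E(1-\cos zW)\ge c_1\min(1,z^2)$. For $\|y\|\ge\sqrt d$, rotation invariance then gives
\[
D_{1/2}(y)\ge c_1\int\min(1,\|\omega\|^2)\,e^{-\|\omega\|^2/2}\Lambda(d\omega)\ge c_1H,
\]
because $se^{-s/2}\le\min(1,s)$ for $s\ge0$. This proves \eqref{eq:two}.

Let $r=c_1\epsilon\sqrt d/7$. Suppose that, for every $x$, the infimum of $J_x$ over $\R^d$ is
attained in the ball $\|t\|\le r$. Put $M(x)=\min_{\|t\|\le r}D_{1/2}(x-t)$, so that $M(0)=0$. Let
$\|x-x'\|\le r$, and choose $y$ within $r$ of $x'$ with $D_{1/2}(y)=M(x')$. Since $\|x-y\|\le2r$,
\[
\epsilon M(x)\le\min_{\|t\|\le r}J_x(t)\le J_x(x-y)\le\frac{2Hr^2}d+\epsilon M(x').
\]
A point $x$ of norm $\sqrt d+r$ can be reached from $0$ in at most $3\sqrt d/r$ steps of length at
most $r$. For this point, \eqref{eq:two} gives
\[
c_1H\le M(x)\le\frac{6Hr}{\epsilon\sqrt d}=\frac67\,c_1H,
\]
which is impossible.

There are therefore a point $x$, a nonempty open set $U$ and a number $\gamma>0$ such that
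\[
\D_k^2(P_t,P^x)\ge\D_k^2(P_{t'},P^x)+3\gamma\qquad\text{for all }\|t\|\le r\text{ and }t'\in U .
\]
For i.i.d.\ data from $P^x$, we have
\[
\sup_t|\D_k^2(P_t,\Pn)-\D_k^2(P_t,P^x)|\le4\,\D_k(\Pn,P^x),
\]
and $\E\,\D_k^2(\Pn,P^x)\le1/n$ \citep[Appendix A]{CA20}. With probability tending to one, this
supremum is at most $\gamma$. On that event,
\[
\pi_n^{\beta_n}(\|t\|\le r)\le\frac{e^{-\beta_n\gamma}}{\pi(U)}\xrightarrow[n\to\infty]{}0 .
\]
\qed

\end{document}
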